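\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Distributed Optimization with Barely More Than One State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much memory a network of agents needs to minimize an average of smooth, strongly convex functions on $\R^d$. The standard linearly convergent algorithms store at least $2d$ numbers per agent, while the best known guarantee with $d$ numbers is $O(\log^2(1/\eps))$ communication rounds for accuracy $\eps$. We show that almost all of the second state can be removed when the network is fixed and the Hessians are Lipschitz near the optimizer. For every $\delta>0$, an algorithm storing $(1+\delta)d+3$ numbers converges linearly in the number of communication rounds, using polylogarithmically many gradient evaluations. For every $\gamma>0$, a second algorithm storing $(1+\delta)d+O(1+1/\gamma)$ numbers uses $O(\log(1/\eps))$ gradient evaluations and $O(\log^{1+\gamma}(1/\eps))$ iterations in total. Both algorithms are linear and identical across agents, with predetermined time-varying coefficients that act on blocks of coordinates. They are analyzed in exact arithmetic. Conversely, with fewer than $2d$ numbers, a periodic linear algorithm started from zero cannot converge on all problems, and drifting Hessians force $\log^{2-o(1)}(1/\eps)$ rounds on linear algorithms with polylogarithmically many iterations.
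\end{abstract}

\section{Introduction}

Suppose that $n$ agents are joined by an undirected graph and that agent $i$ can evaluate the gradient of a function $f_i:\R^d\to\R$. Communicating only with neighbors, the agents are to compute
\[
x^\star:=\arg\min_{x\in\R^d}\ \frac1n\sum_{i=1}^n f_i(x).
\]
The simplest methods keep one vector per agent. Distributed gradient descent~\cite{DGD} is of this kind, and it is biased when the stepsize is constant. NEAR-DGD~\cite{NEAR} removes the bias by applying a gossip matrix $W$ more and more times per gradient step:
\begin{equation}\tag{NEAR-DGD}
x_i^{k+1}=\sum_{j=1}^n (W^{k+1})_{ij}\bigl(x_j^k-\alpha\nabla f_j(x_j^k)\bigr).
\end{equation}
It reaches accuracy $\eps$ in $O(\log^2(1/\eps))$ communication rounds. EXTRA~\cite{EXTRA}, DIGing~\cite{DIGing} and NIDS~\cite{NIDS} need only $O(\log(1/\eps))$ rounds. They keep a second vector, which learns and cancels the local gradient $\nabla f_i(x^\star)$. Accelerated methods~\cite{Scaman,KSR} also keep several vectors.

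The second vector has appeared to be unavoidable. Qu and Li~\cite{QuLi} ruled out linear convergence for a class of memoryless methods. Sundararajan, Van Scoy and Lessard~\cite{canon} proved that a linear time-invariant algorithm with a state of dimension $d$ cannot solve the problem. They therefore took dimension $2d$ as the simplest case that allows a linear rate, and gave it a canonical form. To our knowledge, no algorithm with dimension below $2d$ has improved on $\log^2(1/\eps)$ given only bounds on the spectrum of the graph. (If the spectrum is known exactly, each gradient step can be followed by exact averaging~\cite{finite}, at a cost of up to $n-1$ rounds.)

We show that an arbitrarily small fraction of the second vector is enough. In a fixed dimension, three scalars are enough.

\paragraph{Algorithm properties.} We study algorithms with the following properties.
\begin{enumerate}[label=P\arabic*.,itemsep=0mm]
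\item Each agent stores $s$ real numbers, all initially zero.
\item An iteration contains at most one round of communication and one local gradient evaluation.
\item The updates are linear, deterministic, and the same for all agents. Their coefficients are chosen in advance.
\end{enumerate}
Compared with~\cite{canon}, we let the coefficients vary with time and treat different coordinates differently. As in that paper, the memory is the state carried between iterations. A gradient is consumed by the update in which it is evaluated.

\subsection{Algorithm form}

\begin{assumption}\label{as:graph}
The Laplacian $L\in\R^{n\times n}$ is symmetric and $L\1=0$. Its other $n-1$ eigenvalues lie in $[1/\chi,1]$, where $\chi\ge2$.
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_i$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, where $\kappa\ge2$. For some $M\ge1$, its Hessian exists and is $M$-Lipschitz on the ball of radius $1/M$ about $x^\star$. The problem is scaled so that $\|x^\star\|\le1$ and $\|\nabla f_i(x^\star)\|\le1$.
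\end{assumption}

After scaling, Assumption~\ref{as:f} covers regularized least squares and logistic regression. For a vector stacked over the agents we write $\|x\|:=\max_i\|x_i\|$, and we let $\nabla F(x)$ have components $\nabla f_i(x_i)$. The symbol $x^\star$ also denotes $n$ stacked copies of the optimizer, and $\Pi:=\frac1n\1\1^\tp$. Formally, an \emph{algorithm} is a recursion
\begin{equation}\label{eq:alg}
\xi^0=0,\qquad y^k=C_k(L)\xi^k,\qquad u^k=\nabla F(y^k),\qquad \xi^{k+1}=A_k(L)\xi^k+B_k(L)u^k,
\end{equation}
with $\xi_i^k\in\R^s$. Here $A_k(L)=I\otimes A_{k0}+L\otimes A_{k1}$, and likewise for $B_k$ and $C_k$. Property P2 requires $B_{k1}=0$ or $C_{k1}=0$. Iteration $k$ counts as a \emph{round} if $L$ appears in it, and as a \emph{gradient evaluation} if $B_k\ne0$. The matrices may depend on $d,n,\chi,\kappa,M$, but in our constructions they do not otherwise depend on $L$ or the $f_i$.

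\subsection{Main results}

Our first result gives linear convergence, measured in rounds. It is proved in Appendix~\ref{app:one}.

\begin{thm}[Sufficiency, rounds]\label{thm:one}
For every integer $1\le m\le d$ there is an algorithm with
\[
s=d+3\lceil d/m\rceil
\]
that has the following property. For each $\eps\in(0,\frac12]$ there is a $K$ such that, under Assumptions~\ref{as:graph} and~\ref{as:f}, $\|y^k-x^\star\|\le\eps$ for all $k\ge K$. The first $K$ iterations contain at most
\[
c\,m^3\kappa\sqrt\chi\,\log(1/\eps)+C\sqrt\chi\,\log^2(2n)
\]
rounds and at most $C\log^{4+\log_2m}(2n/\eps)$ gradient evaluations. The constant $c$ is absolute, and $C$ depends only on $m,\kappa,M$.
\end{thm}

Taking $m=\min\{d,\lceil3/\delta\rceil\}$ gives $s\le(1+\delta)d+3$ with bounds independent of $d$. The dependence of the leading term on $\eps$ and $\chi$ then matches the lower bound of~\cite{Scaman}, which allows unlimited memory. Taking $m=d$ gives $s=d+3$.

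Theorem~\ref{thm:one} saves memory at the price of local computation. Our second result, proved in Appendix~\ref{app:two}, removes that price and remains nearly linear when every iteration is counted.

\begin{thm}[Sufficiency, iterations]\label{thm:two}
For all integers $1\le m\le d$ and $p\ge1$ and every $\eps\in(0,\frac12]$, there is an algorithm with
\[
s=d+(p+1)\lceil d/m\rceil
\]
such that $\|y^K-x^\star\|\le\eps$ under Assumptions~\ref{as:graph} and~\ref{as:f}, where
\[
K\le C\sqrt\chi\,\log(1/\eps)\bigl(\log^{1/p}(1/\eps)+\log(2n)\bigr).
\]
It uses at most $C\log(1/\eps)$ gradient evaluations. The constant $C$ depends only on $m,p,\kappa,M$.
\end{thm}

\begin{table}[htb]
\centering
\caption{Memory, and the dependence of the cost on $N=\log(1/\eps)$.}
\medskip
\begin{tabular}{lccc}
 & state dimension & rounds & gradients\\\hline
NEAR-DGD~\cite{NEAR} & $d$ & $N^2$ & $N$\\
EXTRA, DIGing, NIDS in the form of~\cite{canon} & $2d$ & $N$ & $N$\\
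Theorem~\ref{thm:one} (Lipschitz Hessians) & $d+3\lceil d/m\rceil$ & $N$ & $N^{4+\log_2m}$\\
Theorem~\ref{thm:two} (Lipschitz Hessians) & $d+(p+1)\lceil d/m\rceil$ & $N^{1+1/p}$ & $N$
\end{tabular}
\end{table}

Both algorithms use the fact that the curvature near $x^\star$ is the same each time it is probed. Our third result shows that this is essential. In a \emph{drifting problem}, the gradients in~\eqref{eq:alg} are
\[
u_i^k=u_i^\star+H_i^k(y_i^k-x^\star),\qquad I\preceq H_i^k\preceq\kappa I,
\]
where the $H_i^k$ are symmetric, $\sum_iu_i^\star=0$, and $\|x^\star\|,\|u^\star\|\le1$. Thus the objectives are quadratics whose Hessians change, while the optimizer and the optimal gradients do not.

\begin{thm}[Necessity]\label{thm:three}
Let $s<2d$, $\kappa,\chi\ge2$, $K\ge1$ and $\eps\le(40\kappa K)^{-8}$. For every power of two $n\ge1+2\chi d^2\log^2(1/\eps)$, there is a Laplacian satisfying Assumption~\ref{as:graph} with the following property. If an algorithm achieves $\|y^K-x^\star\|\le\eps$ on every drifting problem on this network, then iterations $0,\dots,K$ contain at least
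\[
\frac{2d-s}{144\,d}\cdot\frac{\sqrt\chi\,\log^2(1/\eps)}{\log(40K)}
\]
rounds.
\end{thm}

The proof is in Appendix~\ref{app:three}. Drifting problems obey the sector bound on the gradient at every iteration. Hence an analysis that uses only this bound, such as that of~\cite{SVL}, cannot establish Theorem~\ref{thm:one} or~\ref{thm:two}.

Several ingredients come from earlier work. Theorem~\ref{thm:one} combines the zero-gradient-sum dynamics of Lu and Tang~\cite{ZGS} with the three-register programs of Ben-Or and Cleve~\cite{BC}. Theorem~\ref{thm:two} combines defect correction~\cite{Stetter} with ideas from reversible~\cite{Bennett} and catalytic~\cite{catalytic} computation. Running an optimization method backward to save memory appears, for a different purpose, in~\cite{MDA}. Theorem~\ref{thm:three} rests on a finite-horizon version of the pole and zero conditions of~\cite{canon}.

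Section~\ref{sec:step} describes the obstruction that algorithms with $s<2d$ face. Section~\ref{sec:constr} constructs the two algorithms that avoid it.

\section{Step response interpretation}\label{sec:step}

A time-varying algorithm has no transfer function, but it has step responses. Let $h:=(\kappa+1)/2$, write $u^k=h(y^k-\psi^k)$, and regard $\psi$ as the input of~\eqref{eq:alg}. Along an eigenvector of $L$ with eigenvalue $\lambda$ we have $y^k=\sum_{l<k}G_{kl}(\lambda)\psi^l$, where
\[
G_{kl}:=-h\,C_k\Phi_{k-1}\cdots\Phi_{l+1}B_l,\qquad \Phi_t:=A_t+hB_tC_t .
\]
The response to a step that starts at time $a$ is $S_{k,a}:=\sum_{l=a}^{k-1}G_{kl}$. It is a $d\times d$ matrix polynomial in $\lambda$. Its degree is at most the number of rounds among iterations $a,\dots,k$.

\begin{lem}\label{lem:rank}
For $0\le a<b<c$, define
\[
X:=\begin{bmatrix}S_{b,a}&0\\S_{c,a}&S_{c,b}\end{bmatrix},\qquad
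Y:=\begin{bmatrix}S_{b,0}&S_{b,0}\\S_{c,0}&S_{c,0}\end{bmatrix}.
\]
Then $Y(\lambda)-X(\lambda)$ has rank at most $s$ for every $\lambda$.
\end{lem}

\begin{proof}
The columns of $Y-X$ are the outputs at times $b$ and $c$ for inputs that vanish from time $b$ on. These outputs are a linear function of the state at time $b$, which lies in $\R^s$.
\end{proof}

As a first consequence, the impossibility result of~\cite{canon} persists up to dimension $2d-1$. The schedule in Theorem~\ref{thm:one} therefore has to be aperiodic when $s<2d$.

\begin{cor}\label{cor:periodic}
Suppose that $s<2d$ and that the matrices in~\eqref{eq:alg} are periodic in $k$. Then $y^k\not\to x^\star$ for some two-agent quadratic problem satisfying Assumptions~\ref{as:graph} and~\ref{as:f}.
\end{cor}

\begin{proof}
Suppose otherwise. Taking $f_i(y)=\frac h2\|y-\psi_i\|^2$ and varying the edge weight gives $S_{k,0}(0)\to I$ and $S_{k,0}(\lambda)\to0$ for all $\lambda\in[1/\chi,1]$. Choose a multiple $t$ of the period with $\det S_{t,0}(0)\ne0$. Let $a\to\infty$ through multiples of the period, with $b=a+t$ and $c=a+2t$. Then $X$ does not depend on $a$, and $Y\to0$ on $[1/\chi,1]$. By Lemma~\ref{lem:rank}, the polynomial $\det X=(\det S_{t,0})^2$ vanishes on this interval. It then vanishes at $0$, a contradiction.
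\end{proof}

\section{Constructing algorithms with small memory}\label{sec:constr}

Split the coordinates into $m$ blocks of size at most $\lceil d/m\rceil$. Let $E_j\in\R^{d\times\lceil d/m\rceil}$ be the inclusion of block $j$, padded with zero columns if needed. The projections $P_j:=E_jE_j^\tp$ sum to the identity. Each agent stores a vector $x\in\R^d$ and a few \emph{registers} in $\R^{\lceil d/m\rceil}$. We describe algorithms by instructions that all agents execute together.

Put $H_i:=\nabla^2f_i(x^\star)$, $\bH:=\operatorname{diag}(H_1,\dots,H_n)$ and $H:=\frac1n\sum_iH_i$. We omit Kronecker products with identity matrices.

For $0<\eta\le1$, let $W_\eta$ be a Chebyshev polynomial for the interval $[1/\chi,1]$, normalized to equal $1$ at $0$ and evaluated at $L$. A degree of $O(\sqrt\chi\log(2n/\eta))$ gives $\|W_\eta-\Pi\|\le\eta$ in the operator norm induced by $\|\cdot\|$. The roots are real, so $W_\eta$ can be applied in place, one linear factor per round.

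Both algorithms begin with a \emph{warm start}, which repeats $x\leftarrow W_\eta(x-\nabla F(x)/\kappa)$. The error $e:=x-x^\star$ satisfies
\[
\|e^+\|\le(1+\eta)(1-1/\kappa)\|e\|+\eta/\kappa .
\]
With $\eta=\rho/(4\kappa)$, any accuracy $\rho\le\frac12$ is reached in $O(\kappa\log(1/\rho))$ steps.

\subsection{Linear convergence in the number of rounds}\label{sec:one}

Two-state methods maintain dual variables that sum to zero. We instead keep $\sum_i\nabla f_i(x_i)$ near zero, so that the gradients themselves act as dual variables. This requires a local Newton step $x\leftarrow x+\bH^{-1}E_jr_1$. The difficulty is that the registers are too small to hold an iterate of a linear solver.

Use three registers $r_1,r_2,r_3$, and let $Q:=I-\bH/\kappa$. For distinct registers $r,r'$ we build a program for
\begin{equation}\label{eq:shear}
r\leftarrow r\pm E_a^\tp Q^tE_j\,r'
\end{equation}
that leaves $r'$ and the third register $r''$ unchanged, whatever they contain. The case $t=0$ is immediate. For $t=1$ we use two gradient evaluations and the approximation
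\begin{equation}\label{eq:fd}
\bH E_jr'\approx\nabla F(x+E_jr')-\nabla F(x).
\end{equation}
For $t\ge2$ we have $E_a^\tp Q^tE_j=\sum_{b=1}^mU_bV_b$, where $U_b:=E_a^\tp Q^{\lceil t/2\rceil}E_b$ and $V_b:=E_b^\tp Q^{\lfloor t/2\rfloor}E_j$. As in~\cite{BC}, the four recursive calls
\begin{equation}\label{eq:comm}
r\leftarrow r\mp U_br'',\qquad r''\leftarrow r''+V_br',\qquad r\leftarrow r\pm U_br'',\qquad r''\leftarrow r''-V_br'
\end{equation}
add $\pm U_bV_br'$ to $r$ and restore $r''$. We run them for $b=1,\dots,m$.

The algorithm proceeds in phases. A phase starts at accuracy $\rho$, and we write $\ell:=\log(1/\rho)$. Let $\pi_0$ be a normalized Chebyshev polynomial of degree $O(\sqrt\chi)$ with $\pi_0(0)=1$ and $|\pi_0|\le\frac12$ on $[1/\chi,1]$. Then $\widetilde L:=\frac23(I-\pi_0(L))$ annihilates $\1$, and its other eigenvalues lie in $[\frac13,1]$.

\begin{quote}
\textbf{Local$(j)$.} Set $r_3\leftarrow0$. For $a=1,\dots,m$:
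\begin{enumerate}[itemsep=0mm,topsep=1mm]
\item Set $r_2\leftarrow0$.
\item For $0\le t<\lceil\kappa\ell\rceil$, run the program for $r_2\leftarrow r_2+E_a^\tp Q^tE_jr_1$.
\item Set $x\leftarrow x+E_ar_2/\kappa$.
\end{enumerate}
\textbf{Phase$(\rho)$.}
\begin{enumerate}[label=(A\arabic*),itemsep=0mm,topsep=1mm]
\item For $j=1,\dots,m$: set $r_1\leftarrow-W_{\rho^2}E_j^\tp\nabla F(x)$ and run Local$(j)$.
\item Repeat the following $\lceil24m^2\kappa\ell\rceil$ times. For $j=1,\dots,m$: set $r_1\leftarrow-\widetilde LE_j^\tp x$ and run Local$(j)$.
\end{enumerate}
\end{quote}
Step (A1) cancels the sum of the gradients. Step (A2) reaches consensus while preserving that sum. Accurate averaging occurs only in (A1), and Local$(j)$ does not communicate. We will show that a phase improves the accuracy from $\rho$ to $\rho^{3/2}$.

\subsection{Nearly linear convergence in the number of iterations}\label{sec:two}

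To save gradient evaluations, we use $x$ itself as the workspace of the linear solver. We run a cheap, biased iteration backward from $x$, and then forward with a small input. The bias cancels, and the response to the input remains.

Use registers $r_1,\dots,r_p$ and one scratch register. Consider an instruction $r\leftarrow\theta r+\phi$, where $\theta\ne0$ and $\phi$ is computed in the scratch register without reading $r$. It is undone exactly, at the same cost, by $r\leftarrow(r-\phi)/\theta$. The same holds for $x\leftarrow x+\phi$. A program made of such instructions can therefore be run backward.

Fix a large integer $\nu$. For $0\le l<p$ we define a \emph{solver} $N_{l,j}$, which reads its input from $r_{l+1}$ and writes only to $x,r_1,\dots,r_l$. The solver $N_{0,j}$ is the instruction $x\leftarrow x+E_jr_1/\kappa$. Given the solvers of level $l$, we define the following program, with $r:=r_{l+1}$ and $z:=r_{l+2}$.

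\begin{quote}
\textbf{Sweep $R_{l,j}$.}
\begin{enumerate}[label=(B\arabic*),itemsep=0mm,topsep=1mm]
\item For $a=1,\dots,m$: set $r\leftarrow\theta r+(W_\eta-I)E_a^\tp x$, then $x\leftarrow x+E_ar$.
\item Repeat the following $q$ times. For $a=1,\dots,m$: set $r\leftarrow\theta r-W_\eta E_a^\tp(\nabla F(x)-E_jz)$ and run $N_{l,a}$.
\item Multiply $r_1,\dots,r_{l+1}$ by $\theta$.
\end{enumerate}
\end{quote}
For $l\ge1$ we take $q=1$ and $\theta=\exp(-\nu^l)$. For $l=0$, both are constants chosen in Appendix~\ref{app:two}. The averaging accuracy is $\eta=\exp(-\beta\nu^{l+1})$ for a large constant $\beta$. Let $R_l$ be the same program without the term $E_jz$. At the top level $l=p-1$, only $R_l$ is needed. For $l<p-1$, the next solver is
\begin{equation}\label{eq:echo}
N_{l+1,j}:=R_{l,j}^{\,4\nu}\circ R_l^{-4\nu}.
\end{equation}
After the warm start, the algorithm runs each of $R_0,R_1,\dots,R_{p-1}$ in turn, $O(\nu)$ times.

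\subsection{Example: a scalar iteration}

The mechanism behind~\eqref{eq:echo} is visible in one dimension. Suppose that a cheap iteration with input $z$ is
\[
R_z(x)=\tilde x+\theta(x-\tilde x)+(1-\theta)z/H,
\]
where $\tilde x\ne x^\star$ is its biased fixed point. Iterating $R_z$ would erase any accuracy that $x$ has beyond that of $\tilde x$. However,
\[
R_z^{\,\nu}\bigl(R_0^{-\nu}(x)\bigr)=x+(1-\theta^\nu)\,z/H .
\]
The point $\tilde x$ has dropped out. A crude iteration thus yields a Newton correction with small \emph{relative} error, however small $z$ is. Each level of~\eqref{eq:echo} multiplies the number of correct digits by $\nu$ and the cost by $O(\nu)$.

\section{Conclusion}

For strongly convex objectives with Lipschitz gradients and locally Lipschitz Hessians on a fixed network, linear convergence in communication requires only slightly more than one vector of memory. The same memory permits nearly linear convergence in the total number of iterations. The threshold $2d$ remains in force for periodic algorithms and for drifting curvature.

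Our constructions show what is possible and are not tuned for practice. Their constants are large, and the reversal in Theorem~\ref{thm:two} is analyzed in exact arithmetic. We do not know whether $s<2d$ allows $O(\log(1/\eps))$ rounds and gradient evaluations simultaneously. We also do not know whether the factor $\kappa$ in Theorem~\ref{thm:one} can be reduced to $\sqrt\kappa$, or whether the Hessian assumption can be dropped for fixed objectives.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

In this proof, constants depend only on $m,\kappa,M$, and $\tO(\cdot)$ hides a factor $C(n\ell)^C$. We assume $\rho\le\rho_0:=(2n)^{-C_0}$. The constant $C_0$ is chosen last, so large that each of the finitely many hidden factors below is at most $\frac12\rho^{-1/2}$ and all queries lie within $1/M$ of $x^\star$.

\paragraph{The local step.}
We claim that if $e$ and $r_1$ are $\tO(\rho)$, then Local$(j)$ adds
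\begin{equation}\label{eq:local}
\bH^{-1}E_jr_1+\tO(\rho^2)
\end{equation}
to $x$, and all its queries lie within $\tO(\rho)$ of $x^\star$.

Let $\tau:=\lceil\kappa\ell\rceil$. For $t<\tau$, the recursion for~\eqref{eq:shear} is a tree with branching $4m$ and depth at most $\lceil\log_2\tau\rceil$. Hence Local$(j)$ has $O(\ell^{3+\log_2m})$ instructions.

Call the program \emph{ideal} when~\eqref{eq:fd} is replaced by the exact product $\bH E_jr'$. The ideal program is linear in $(e,r_1,r_2,r_3)$. By~\eqref{eq:comm}, it adds
\[
\kappa^{-1}\sum_{t<\tau}Q^tE_jr_1=\bH^{-1}(I-Q^\tau)E_jr_1
\]
to $x$, and $\|Q^\tau\|\le(1-1/\kappa)^\tau\le\rho$.

Every consecutive run of ideal instructions has norm $\ell^{O(1)}$. Indeed, a complete subtree implements a map~\eqref{eq:shear}, whose norm is at most $2$ when we take the maximum over registers. A run inside one tree is a concatenation of $O(m\log\tau)$ complete subtrees. Consecutive complete trees with the same $a$ combine into a map of norm at most $1+\tau$. A general run consists of at most two partial trees, at most $m$ such groups, and $O(m)$ further instructions.

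If $e$ and $r'$ have norm at most $\sigma\le1/(2M)$, the error in~\eqref{eq:fd} is at most $2M\sigma^2$. The ideal variables are $\tO(\rho)$. As long as the actual variables are within $\rho$ of them, each instruction therefore commits an error $\tO(\rho^2)$. There are $\ell^{O(1)}$ such errors, and each is amplified by at most $\ell^{O(1)}$. The total deviation is thus $\tO(\rho^2)\le\rho$. Induction along the program proves the claim.

\paragraph{An ideal phase.}
Since $\Pi\nabla F(x^\star)=0$, we have $W_{\rho^2}\nabla F(x)=\Pi\bH e+\tO(\rho^2)$ whenever $e=\tO(\rho)$. By~\eqref{eq:local}, the steps of (A1) and (A2) then agree, up to $\tO(\rho^2)$, with the linear maps
\begin{equation}\label{eq:ideal}
e\leftarrow e-\bH^{-1}P_j\Pi\bH e
\qquad\text{and}\qquad
e\leftarrow e-\bH^{-1}Z_je,\quad Z_j:=\widetilde L\otimes P_j .
\end{equation}
The first map multiplies $\Pi\bH e$ by $I-P_j$, so $\Pi\bH e=0$ after (A1). The second map preserves $\Pi\bH e$.

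Let $|\cdot|$ be the Euclidean norm on $\R^{nd}$ and $|e|_\bH^2:=\langle e,\bH e\rangle$. Let $e^0,\dots,e^m$ be the ideal iterates in one pass of (A2), and put $g_j:=\langle e^{j-1},Z_je^{j-1}\rangle$. Since $0\preceq Z_j\preceq I\preceq\bH$,
\begin{equation}\label{eq:descent}
|e^j|_\bH^2\le|e^{j-1}|_\bH^2-g_j,\qquad |e^j-e^{j-1}|^2\le g_j .
\end{equation}
With $g:=\sum_jg_j$, we get $|e^{j-1}-e^0|^2\le mg$, and so
\[
\langle e^0,\widetilde Le^0\rangle=\sum_j|Z_j^{1/2}e^0|^2\le2g+2m^2g\le4m^2g .
\]
The condition $\Pi\bH e^0=0$ says that $e^0$ is $\bH$-orthogonal to the consensus subspace. Hence
\[
|e^0|_\bH^2\le|e^0-\Pi e^0|_\bH^2\le3\kappa\langle e^0,\widetilde Le^0\rangle\le12m^2\kappa\,g .
\]
Each pass therefore multiplies $|e|_\bH^2$ by at most $1-1/(12m^2\kappa)$, and (A2) multiplies $|e|_\bH$ by at most $\rho$. An ideal phase that starts with $\|e\|\le\rho$ ends with $e=\tO(\rho^2)$.

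\paragraph{An actual phase.}
The $m$ maps in (A1) have bounded norm. By~\eqref{eq:descent}, the maps in (A2) are nonexpansive in $|\cdot|_\bH$ on the whole space. Thus every consecutive product of the maps~\eqref{eq:ideal} has norm $O(\sqrt n)$. There are $O(\ell)$ steps. By the same induction as before, the actual error stays within $\tO(\rho^2)$ of the ideal one. The phase therefore ends with $\|e\|\le\rho^{3/2}$, and all its queries lie within $\rho^{1/2}$ of $x^\star$. In iterations without a gradient evaluation, we set $y^k=x$.

\paragraph{Cost.}
The warm start reaches $\rho_0$ with $O(\log(2n))$ gradient evaluations and $O(\sqrt\chi\log^2(2n))$ rounds. We then run phases with $\rho=\rho_0,\rho_0^{3/2},\rho_0^{9/4},\dots$, and let $K$ be the start of the first phase with $\rho\le\eps^2$.

A phase uses $O(\ell^{4+\log_2m})$ gradient evaluations. Since $\rho\le1/(2n)$, it uses at most $c'm^3\kappa\sqrt\chi\,\ell$ rounds, with $c'$ absolute. The values of $\ell$ before time $K$ grow geometrically and are less than $2\log(1/\eps)$. Summing over the phases gives the stated bounds. \qed

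\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $\zeta:=(x,r_1,\dots,r_p)$ and $\zeta^\star:=(x^\star,0,\dots,0)$, with the maximum norm over agents and components. The scratch register is overwritten before each use, so we omit it. Constants depend only on $m,p,\kappa,M$, and $\nu$ exceeds a sufficiently large constant.

Call a map $g$ \emph{$\Lambda$-regular}, where $\Lambda\ge2$, if it is differentiable on the ball of radius $1/\Lambda$ about $\zeta^\star$, and both the norm and the Lipschitz constant of $Dg$ are at most $\Lambda$ there.

\begin{lem}\label{lem:comp}
Let $g_1,\dots,g_t$ be $\Lambda$-regular, with $\|g_i(\zeta^\star)-\zeta^\star\|\le\eta'$, and let $g:=g_t\circ\dots\circ g_1$. Put $\sigma:=\eta'+\|\zeta-\zeta^\star\|$. On the ball where $\sigma\le\Lambda^{-t-1}$, all intermediate images of $\zeta$ lie within $\Lambda^t\sigma$ of $\zeta^\star$. On this ball, the norm and Lipschitz constant of $Dg$ are at most $\Lambda^{3t}$, and
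\[
\|Dg(\zeta)-Dg_t(\zeta^\star)\cdots Dg_1(\zeta^\star)\|\le\Lambda^{3t}\sigma .
\]
\end{lem}

\begin{proof}
The distances $\delta_i$ of the images from $\zeta^\star$ satisfy $\delta_i+\eta'\le\Lambda(\delta_{i-1}+\eta')$. This gives the first assertion by induction. For the others, apply the chain rule and replace one factor at a time. Each of the $t\le\Lambda^t$ replacements costs at most $\Lambda^{2t}$ times $\|\zeta-\zeta'\|$ or $\sigma$, respectively.
\end{proof}

We prove the following statements by induction on $l$, for $0\le l<p$.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item $N_{l,j}$ is the identity wherever $r_{l+1}=0$.
\item $N_{l,j}$ and its inverse are $\exp(O(\nu^l))$-regular.
\item If $l\ge1$, then $DN_{l,j}(\zeta^\star)$ is within $\exp(-\nu^l)$ of the linear map $x\leftarrow x+H^{-1}E_j\Pi r_{l+1}$.
\end{enumerate}
They are clear for $l=0$. Assume that they hold at level $l$.

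\paragraph{Regularity of a sweep.}
A sweep consists of a bounded number of \emph{steps}, each an instruction or a call to a solver of level $l$. By (ii) and Assumption~\ref{as:f}, each step and its inverse are $\exp(O(\nu^l))$-regular, uniformly in $\eta\le\theta$. Each moves $\zeta^\star$ by at most $\eta/\theta$, by (i) and because $\|W_\eta\nabla F(x^\star)\|\le\eta$.

Let $R$ be either $R_l$ or $R_{l,j}$, and let $J$ be the product of the derivatives of its steps at $\zeta^\star$. Lemma~\ref{lem:comp} gives a constant $\alpha$, independent of $\beta$, such that
\begin{equation}\label{eq:reg}
\|R(\zeta^\star)-\zeta^\star\|\le e^{\alpha\nu^l}\eta,\qquad
\|DR(\zeta)-J\|\le e^{\alpha\nu^l}\bigl(\eta+\|\zeta-\zeta^\star\|\bigr)
\end{equation}
whenever $\eta+\|\zeta-\zeta^\star\|\le e^{-\alpha\nu^l}$.

\paragraph{A sweep contracts.}
Let $\mathcal X$ be the subspace on which $r_{l+2}=\dots=r_p=0$. We claim that
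\begin{equation}\label{eq:contr}
\|Jv\|\le\tfrac12e^{-\nu^l/2}\|v\|\qquad\text{for }v\in\mathcal X .
\end{equation}
In the derivative of each step, replace $\theta$ by $0$ and $W_\eta$ by $\Pi$. If $l\ge1$, also replace each solver by the linear map in (iii). The factors are bounded and each changes by $O(\theta)$, so their product changes by $O(\theta)$.

In the modified product, (B1) replaces the $x$-component by its average $w$, and (B3) sets $r_1,\dots,r_{l+1}$ to zero. If $l\ge1$, then (B2) performs $w\leftarrow w-H^{-1}P_aHw$ for $a=1,\dots,m$. This deletes the blocks of $Hw$ one at a time and ends at $w=0$. Hence $\|Jv\|=O(\theta)\|v\|$, which gives~\eqref{eq:contr} for large $\nu$.

If $l=0$, then (B2) performs $w\leftarrow w-P_aHw/\kappa$ cyclically. Let $\Delta$ be the displacement over one pass that starts at $w$. Each step lowers $\langle w,Hw\rangle$ by at least $\kappa$ times its squared length, so the pass lowers it by at least $\kappa\|\Delta\|^2$. Also $\|P_aHw\|\le2\kappa\|\Delta\|$ for each $a$, so
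\[
\langle w,Hw\rangle\le\|Hw\|^2\le4m\kappa^2\|\Delta\|^2 .
\]
A pass thus multiplies $\langle w,Hw\rangle$ by at most $1-1/(4m\kappa)$. Choose the constant $q$ so that the modified product has norm at most $\frac18$ on $\mathcal X$. Then choose the constant $\theta$ so that $J$ has norm at most $\frac14$ there. This proves~\eqref{eq:contr}.

\paragraph{A sweep preserves the Newton correction.}
In this paragraph and the next, let $l<p-1$ and $R=R_{l,j}$. Let $Vz$ be the vector with $x$-component $H^{-1}E_j\Pi z$, with $r_{l+2}$-component $z$, and with all other components zero. Note that $\|V\|\le1$.

The derivatives at $\zeta^\star$ of the steps in (B1) and (B3) fix $Vz$. So do those of the solvers, by (i). The derivative of the remaining instruction in (B2) adds
\[
-W_\eta E_a^\tp\bigl(\bH H^{-1}E_j\Pi z-E_jz\bigr)
\]
to the $r$-component. The vector in parentheses has average zero, so this term is $O(\eta)\|z\|$. Therefore
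\begin{equation}\label{eq:fix}
\|JV-V\|=O(\eta).
\end{equation}

\paragraph{The next solver.}
Neither sweep writes to $z$, and the two agree when $z=0$. Thus~\eqref{eq:echo} gives (i) at level $l+1$.

The map $N_{l+1,j}$ and its inverse are compositions of $O(\nu)$ steps and inverse steps. For $\beta$ large, Lemma~\ref{lem:comp} gives (ii). It also shows that the run of $N_{l+1,j}$ from $\zeta^\star$ stays within $\exp(O(\nu^{l+1}))\,\eta$ of $\zeta^\star$, with an implied constant independent of $\beta$.

Let $J_0,\dots,J_{4\nu-1}$ be the derivatives of the forward sweeps along this run. By~\eqref{eq:reg} and~\eqref{eq:fix}, we can choose $\beta$ so that
\[
\|J_t-J\|+\|JV-V\|\le e^{-3\nu^{l+1}}\qquad\text{for all }t .
\]
Let $v_0$ be the tangent vector whose only nonzero component is $r_{l+2}=z$. The backward sweeps do not read this register, so their derivative fixes $v_0$. Hence $DN_{l+1,j}(\zeta^\star)v_0=v_{4\nu}$, where $v_{t+1}=J_tv_t$. Since $v_t-Vz\in\mathcal X$, \eqref{eq:contr} gives
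\[
\|v_{t+1}-Vz\|\le e^{-\nu^l/2}\|v_t-Vz\|+e^{-3\nu^{l+1}}\|z\| .
\]
Consequently,
\[
\|v_{4\nu}-Vz\|\le\bigl(e^{-2\nu^{l+1}}+4\nu e^{-3\nu^{l+1}}\bigr)\|z\|\le e^{-\nu^{l+1}}\|z\| .
\]
On tangent vectors with $r_{l+2}=0$, the derivative is the identity by (i). This proves (iii) and completes the induction.

\paragraph{Convergence.}
The solvers are now fixed. Let $\alpha_l$ be the constant in~\eqref{eq:reg} at level $l$, and put $\rho_l:=\exp(-(\alpha_l+3)\nu^l)$ for $l<p$. Put $\rho_p:=\exp(-\nu^p)$.

At stage $l$ of the algorithm, we run $R_l$ with $\eta=\rho_{l+1}^2$. This does not affect the solvers that $R_l$ calls. By~\eqref{eq:reg} and~\eqref{eq:contr}, every $\zeta\in\zeta^\star+\mathcal X$ within $\rho_l$ of $\zeta^\star$ satisfies
\[
\|R_l(\zeta)-\zeta^\star\|\le e^{-\nu^l/2}\|\zeta-\zeta^\star\|+e^{\alpha_l\nu^l}\eta .
\]
For large $\nu$, the iterates stay in this ball and come within $\rho_{l+1}$ of $\zeta^\star$ after $O(\nu)$ sweeps. The registers $r_{l+2},\dots,r_p$ are still zero during stage $l$, so the state does lie in $\zeta^\star+\mathcal X$.

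The warm start reaches the constant accuracy $\rho_0$. The $p$ stages then reach $\exp(-\nu^p)$. This is at most $\eps$ if $\nu$ is the larger of $\lceil\log^{1/p}(1/\eps)\rceil$ and a suitable constant.

\paragraph{Cost.}
A solver of level $l+1$ makes $O(\nu)$ calls to solvers of level $l$. It also executes $O(\nu)$ instructions, each with at most one gradient evaluation and $O(\sqrt\chi(\nu^{l+1}+\log(2n)))$ iterations. By induction, it uses $O(\nu^{l+1})$ gradient evaluations and $O(\sqrt\chi\,\nu^{l+1}(\nu+\log(2n)))$ iterations. The same count applies to stage $l$. Summing over $l<p$ and using $\nu^p=O(\log(1/\eps))$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

\paragraph{The network.}
Label the agents by binary strings of length $\log_2n$, and let $F_t$ be the permutation that flips bit $t$. Define
\[
L:=\frac1\chi(I-\Pi)+\frac{1-1/\chi}{n-1}\sum_{t=0}^{\log_2n-1}2^{t-1}(I-F_t).
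\]
Its nonzero eigenvalues are $\frac1\chi+(1-\frac1\chi)\frac j{n-1}$ for $1\le j<n$. Every eigenvalue has an eigenvector with entries $\pm1$. Below, $\lambda$ ranges over these eigenvalues and $0$.

Let $\pi$ be a real polynomial of degree $D$, with $4D^2\le n-1$. Markov's inequality states that $\max|\pi'|\le2D^2\max|\pi|$ on an interval of unit length. It shows that the maximum of $|\pi|$ on $[1/\chi,1]$ is at most twice its maximum over the nonzero eigenvalues. Chebyshev's growth inequality bounds $|\pi(0)|$ by $\bigl(\frac{\sqrt\chi+1}{\sqrt\chi-1}\bigr)^D$ times the maximum on the interval. Since $\chi\ge2$, we obtain
\begin{equation}\label{eq:growth}
|\pi(0)|\le2e^{3D/\sqrt\chi}\max_{\lambda\ne0}|\pi(\lambda)| .
\end{equation}

\paragraph{A lower bound on the worst-case error.}
Let $I_\lambda:=I$ for $\lambda=0$ and $I_\lambda:=0$ otherwise. Define recursively
\[
\mu_k:=\max\Bigl\{\max_\lambda\|S_{k,0}(\lambda)-I_\lambda\|,\ \max_{l<k,\ \lambda}\tfrac13\|G_{kl}(\lambda)\|\,\mu_l\Bigr\},
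\]
so that $\mu_0=1$. We claim that $\mu_K\le\kappa\eps$.

Put $\psi^\star:=x^\star-u^\star/h$ and $\Delta_i^k:=I-H_i^k/h$. Since $\kappa\ge2$, any symmetric $\Delta_i^k$ of norm at most $\frac13$ is admissible. The error $e^k:=y^k-x^\star$ obeys
\[
e^k=(S_{k,0}(L)-\Pi)\psi^\star+\sum_{l<k}G_{kl}(L)\Delta^le^l .
\]
Unrolling the definition of $\mu_K$ gives times $l_1<\dots<l_{t+1}=K$ and eigenvalues $\lambda_0,\dots,\lambda_t$ with $\mu_K=3^{-t}\prod_{j=0}^t\|\Gamma_j\|$. Here $\Gamma_0:=S_{l_1,0}(\lambda_0)-I_{\lambda_0}$, and $\Gamma_j:=G_{l_{j+1}l_j}(\lambda_j)$ for $j\ge1$.

Let $\phi_j$ be a $\pm1$ eigenvector for $\lambda_j$. Choose $\psi^\star=\phi_0\otimes v/h$, where $v$ is a top right singular vector of $\Gamma_0$. This choice satisfies $\|x^\star\|,\|u^\star\|\le1$. Let $U_j$ be a symmetric orthogonal matrix that maps the top left singular vector of $\Gamma_{j-1}$ to the top right singular vector of $\Gamma_j$. For signs $\sigma_j$, put
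\[
\Delta_i^{l_j}:=\tfrac13\sigma_j\,\phi_{j-1,i}\,\phi_{j,i}\,U_j\qquad(1\le j\le t),
\]
and put $\Delta^l:=0$ at all other times.

Then $e^K$ is affine in each $\sigma_j$, and the coefficient of $\sigma_1\cdots\sigma_t$ has norm $\mu_K/h$. This coefficient is an average of the vectors $\pm e^K$ over the signs. Hence $\mu_K\le h\eps\le\kappa\eps$.

\paragraph{Checkpoints.}
Let $\underline\mu_a:=\min_{l<a}\mu_l\le1$. For $1\le a\le k\le K$, the definition of $\mu_k$ gives
\begin{equation}\label{eq:old}
\underline\mu_a\,\|S_{k,0}(\lambda)-S_{k,a}(\lambda)\|\le3K\mu_k .
\end{equation}
Taking $a=k$ and $\lambda=0$, and using $\|S_{k,0}(0)\|\ge1-\mu_k$, we get $\mu_k\ge\underline\mu_k/(4K)$.

Put $\theta:=1/(40K)$ and $J:=\lfloor\log(1/(\kappa\eps))/\log(40K)\rfloor$. For $1\le j\le J$, let $k_j\le K$ be the first time at which $\mu_k\le\theta^j$. Then $\underline\mu_{k_j}>\theta^j$ and $\mu_{k_j}>\theta^{j+1}$. In particular, the $k_j$ increase strictly.

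\paragraph{Rounds between checkpoints.}
Apply Lemma~\ref{lem:rank} with $(a,b,c)=(k_j,k_{j+1},k_{j+2})$. By~\eqref{eq:old}, each of $S_{b,a}$, $S_{c,a}$ and $S_{c,b}$ is within $3K\theta+\theta\le\frac1{10}$ of $I_\lambda$. Thus $|\det X(0)|\ge0.9^{2d}$.

For $\lambda\ne0$, we have $\|X\|\le\frac15$ and $\|Y\|\le2\theta^{j+1}\le\theta^j/5$. By Lemma~\ref{lem:rank}, at least $2d-s$ singular values of $X$ are at most $\|Y\|$. Hence
\[
|\det X(\lambda)|\le5^{-2d}\,\theta^{j(2d-s)} .
\]
It follows that the degree $D$ of $\det X$ satisfies
\[
D\ge\tfrac13\sqrt\chi\,j\,(2d-s)\log(40K).
\]
If $4D^2\le n-1$, this is a consequence of~\eqref{eq:growth}. Otherwise it follows from the choice of $n$, because $j\log(40K)\le\log(1/\eps)$.

On the other hand, $\det X=\det S_{b,a}\det S_{c,b}$. So $D$ is at most $2d$ times the number of rounds in $[k_j,k_{j+2}]$. Each iteration lies in at most three of these intervals. Summing over $1\le j\le J-2$, the total number of rounds is at least
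\[
\frac{2d-s}{36\,d}\sqrt\chi\,(J-2)^2\log(40K).
\]
Finally, $\eps\le(40\kappa K)^{-8}$ implies $J-2\ge\log(1/\eps)/(2\log(40K))$, which gives the stated bound. \qed

\end{document}
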